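\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ii}{\mathcal{I}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cp}{\mathcal{P}^*}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{cond}[theorem]{Condition}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Uniform Rates for the Approximation of Nonnegative Systems by Finite Impulse Response Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best approximation in I-divergence of a nonnegative input/output system by a finite impulse response convolution can be computed by an alternating minimization algorithm of EM type. Finesso and Spreij proved that it converges. Later work gave bounds of order $1/t$ for the excess divergence after $t$ steps, and $1/\sqrt t$ for the distance to the minimizers. We prove explicit bounds of order $(\log t/t)^2$ for the excess divergence, and $\log t/t$ for the distance to the limit. They hold at every step and from every positive initial point, without uniqueness or strict complementarity, and their constants involve neither the smallest positive coefficient of the minimizer nor the smallest positive Kuhn-Tucker multiplier. Systems with three coefficients show that the leading terms, logarithms included, are optimal up to absolute constants. We also bound the number of iterations needed in a statistical version of the problem.
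\end{abstract}

\section{Introduction}

Linear inverse problems with nonnegative data and unknowns are often solved by minimizing Csisz\'ar's I-divergence. The standard method is a multiplicative iteration, known in different fields as the Richardson-Lucy algorithm, the EM algorithm of emission tomography, and Cover's portfolio algorithm. Finesso and Spreij~\cite{fs} derived it, by alternating minimization, for the approximation of a nonnegative system by a finite impulse response convolution. Their main theorem states that the iterates converge to a minimizer. They left the rate open, and showed on an example with two coefficients that it can be exponential or of order $1/t$, depending on the data.

The goal of this paper is to determine the rate that can be guaranteed when one does not know which of these regimes applies. This is the usual situation. An impulse response often has small or vanishing coefficients, and an arbitrarily small change of the outputs can then move the minimizer on or off the boundary.

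Early convergence proofs for the iteration are in~\cite{cover,ct,vardi}. Bounds of order $1/t$ for the criterion were obtained by Zhao~\cite{zhao} and, through mirror descent, in~\cite{akl}. This is also the order in the recent extensions~\cite{clerc,modrzyk}. Using a Hoffman constant, Zhao bounded the distance to the set of minimizers by a multiple of $1/\sqrt t$. To our knowledge these are the best available bounds that hold for all data and at all times. Exponential rates for other Bregman methods applied to the same criterion are proved in~\cite{chirinos}, under a restricted strong convexity assumption. Asymptotic rates at a fixed boundary solution are studied in~\cite{nakagawa} for the related Arimoto-Blahut algorithm and in~\cite{azizian} for mirror methods. For the Sinkhorn algorithm, Wang obtained the rate $\log t/t$ in the boundary case~\cite{wang1}, and then $1/t$ by a local analysis~\cite{wang2}.

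We show that after $t\geq1$ steps the normalized excess divergence is at most
\[
\frac{\Lambda_t^2}{\mu t^2},\qquad \Lambda_t=\log(1+\mu t)+12\beta\ell,
\]
and that the normalized distance to the minimizers is at most $2\Lambda_t/(\mu t)$. The distance to the limit obeys the same bound, up to a term of smaller order. Here $\mu$ is a curvature constant of Hoffman type, positive for all data, $\beta$ compares the inputs with the fitted outputs, and $\ell$ is the logarithm of the number of coefficients if the initial point is uniform. We also show that the leading terms $\log^2t/(\mu t^2)$ and $\log t/(\mu t)$ are attained, up to absolute constants.

We stress that the algorithm is not modified in any way. The bounds are uniform over all outputs whose nonzero entries are bounded below relative to their sum, so they cover the transitions between the regimes found in~\cite{fs}. The proof of the upper bounds does not use the convolution structure, and applies to the EM algorithm for any nonnegative matrix.

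The proof follows the accumulated residual rather than the iterate. For quadratic criteria it is known that iterations of Bregman type are gradient descents in this dual variable, see e.g.~\cite{yin}. Approximate dual solutions of logarithmic size are familiar from matrix scaling and maximum entropy problems, see~\cite{sv}. We combine these ideas with an estimate showing that the total deviation of the algorithm from its quadratic model is bounded, and with a moving comparison point that absorbs this deviation.

The paper is organized as follows. Section~\ref{sec:problem} states the problem and introduces $\mu$ and $\beta$. Section~\ref{sec:aux} constructs the comparison points by means of an auxiliary minimization. Section~\ref{sec:alg} recalls the algorithm and compares it with its quadratic model. Section~\ref{sec:asym} contains the main theorem and the proof of its sharpness. Section~\ref{sec:stat} treats a growing number of random experiments.

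\section{Problem statement and preliminary results}\label{sec:problem}

The data are matrices $U,Y\in\rr_+^{(N+1)\times m}$, whose columns are the inputs and outputs of $m$ experiments at times $0,\dots,N$. An impulse response $h\in\rr_+^{N+1}$ produces the outputs
\[
(T(h)U)_{ij}=\sum_{k=0}^N h_kU_{i-k,j},
\]
where $U_{lj}=0$ for $l<0$. For nonnegative arrays of the same size, $\ii(x\|x')=\sum(x\log(x/x')-x+x')$, with the usual conventions at zero. An index replaced by a dot has been summed over, and $\|\cdot\|$ is the Euclidean norm.

\begin{problem}\label{prob:main}
Minimize $F(h)=\ii(Y\|T(h)U)$ over $h\in\rr_+^{N+1}$.
\end{problem}

The following condition is in force throughout. It only ensures that the problem is nontrivial and that the algorithm is defined.

\begin{cond}\label{cond:wp}
One has $U_{0\centerdot}>0$ and $S:=Y_{\centerdot\centerdot}>0$. Whenever $Y_{ij}>0$, some $l\leq i$ has $U_{lj}>0$.
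\end{cond}

We normalize as follows. Let $\alpha_k=\sum_{l\leq k}U_{l\centerdot}$, let $a=(i,j)$ run over the pairs with $Y_{ij}>0$, and put
\begin{equation}\label{eq:norm}
y_a=\frac{Y_{ij}}S,\qquad A_{ak}=\frac{U_{i-k,j}}{\alpha_{N-k}},\qquad p_k=\frac{\alpha_{N-k}h_k}{S}.
\end{equation}
Then $F(h)=Sf(p)$, where
\[
f(p)=\sum_ay_a\log\frac{y_a}{(Ap)_a}-1+p_\centerdot,\qquad
\frac{\partial f}{\partial p_k}=1-G_k(p),\qquad G_k(p)=\sum_a\frac{y_aA_{ak}}{(Ap)_a}.
\]
Note that $\sum_kp_kG_k(p)=1$. If column $k$ of $A$ is zero, then $p_k$ vanishes at every minimizer and after one step of the algorithm, and it has no influence on the other coordinates. We delete such columns and call $n$ the number of those that remain. For $n=1$ the algorithm terminates in one step, so we assume $n\geq2$. The probability simplex of $\rr^n$ is denoted by $\cs$.

The function $f$ is convex, lower semicontinuous and coercive on $\rr^n_+$. Hence it attains its minimum $f^*$ on a nonempty compact set $\cp$. By strict concavity of the logarithm, the positive vector $q=Ap^*$ is the same for all $p^*\in\cp$, and so is $g=G(p^*)$. The Kuhn-Tucker conditions say that $g_k\leq1$ for all $k$, and that every minimizer is supported on
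\[
K=\{k:g_k=1\}.
\]
In particular $\cp\subset\cs$. Put $B_{ak}=A_{ak}/q_a$, and let $C$ be the matrix with entries $\sqrt{y_a}B_{ak}$, augmented by a row of ones. If $H$ is the Hessian of $f$ at a minimizer and $b=Cp^*$, then
\[
\|Cx\|^2=x^\top Hx+x_\centerdot^2,\qquad \cp=\{p\geq0:Cp=b\},\qquad \|b\|^2=2.
\]

\begin{definition}
A vector $x\in\rr^n$ is \emph{basic} if the columns of $C$ indexed by its support are linearly independent. We define
\[
\mu=\min\{\|Cx\|^2:\ x\text{ basic},\ \|x\|_1=1\},\qquad \beta=\max_{a,k}B_{ak}.
\]
\end{definition}

By compactness $\mu>0$, also when $H$ is singular. Under the strict convexity condition of~\cite{fs}, which asks that for every $i$ some $j$ has $Y_{ij}U_{0j}>0$, the matrix $A$ has a nonsingular triangular submatrix of order $n$. In that case every vector is basic and the minimizer is unique. The next lemma bounds both constants without reference to a minimizer.

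\begin{lemma}\label{lem:const}
Let $\eta=\min_ay_a$. There is $\mu_U>0$, depending only on $U$, such that
\[
1\leq\beta\leq1/\eta,\qquad \eta\mu_U\leq\mu\leq2.
\]
\end{lemma}

\begin{proof}
The bounds on $\beta$ follow from $\sum_kB_{ak}p^*_k=1$ and $y_aB_{ak}\leq g_k\leq1$. A vertex of $\cp$ is basic, so $\mu\leq\|b\|^2=2$. Since $A_{ak}\leq1$, we have $q_a\leq1$ and $\|Cx\|^2\geq\eta(\|Ax\|^2+x_\centerdot^2)$. The set of basic vectors depends only on $A$, and the last bracket has a positive minimum over the basic vectors with $\|x\|_1=1$. For given $U$ only finitely many matrices $A$ occur. Let $\mu_U$ be the smallest of the corresponding minima.
\end{proof}

We need Hoffman's error bound~\cite{hoffman} in the following standard form.

\begin{lemma}\label{lem:hoffman}
Every $x\in\rr^n$ can be written as $x=u+v$, where $Cu=0$, $\|v\|_1\leq\|Cx\|/\sqrt\mu$, and both $u_k$ and $v_k$ lie between $0$ and $x_k$ for all $k$.
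\end{lemma}

\begin{proof}
Consider the polyhedron of vectors $v$ such that $Cv=Cx$, $v_kx_k\geq0$ for all $k$, and $v_k=0$ if $x_k=0$. It contains $x$, it contains no line, and its vertices are basic. Write $x$ as the sum of a convex combination $v$ of vertices and a recession direction $u$. Then $Cu=0$, both vectors obey the sign constraints, and the bound on $\|v\|_1$ holds because it holds at each vertex.
\end{proof}

For $p\in\cs$ define
\[
\Delta(p)=f(p)-f^*,\qquad \sigma(p)=\|Cp-b\|/\sqrt\mu.
\]
Apply Lemma~\ref{lem:hoffman} to $x=p^*-p$. The vector $p+v=p^*-u$ is nonnegative, hence a minimizer, and therefore
\begin{equation}\label{eq:dist}
\min_{p^*\in\cp}\|p-p^*\|_1\leq\sigma(p).
\end{equation}
From now on $\phi(x)=x-1-\log x$.

\begin{lemma}\label{lem:growth}
Let $p\in\cs$ be positive, $r=Bp$, $\Delta=\Delta(p)$ and $\sigma=\sigma(p)$. Then
\begin{gather}
\sum_ay_ar_a\leq1,\qquad \sum_ay_a\phi(r_a)\leq\Delta,\label{eq:phi}\\
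\|Cp-b\|^2\leq2\min\{\beta,1+\beta\sigma\}\,\Delta,\qquad
\sigma\leq\sqrt{2\Delta/\mu}+2\beta\Delta/\mu.\label{eq:growth}
\end{gather}
\end{lemma}

\begin{proof}
We have $\sum_ay_ar_a=\sum_kg_kp_k\leq1$ and $\Delta=-\sum_ay_a\log r_a$, which gives~\eqref{eq:phi}. Next,
\[
\|Cp-b\|^2=\sum_ay_a(r_a-1)^2,\qquad \phi(x)=\int_1^x\frac{s-1}s\,ds\geq\frac{(x-1)^2}{2\max\{1,x\}}.
\]
Clearly $r_a\leq\beta$, and $r_a\leq1+\beta\sigma$ by~\eqref{eq:dist}. This proves the first part of~\eqref{eq:growth}. The second follows by solving $\mu\sigma^2\leq2(1+\beta\sigma)\Delta$ for $\sigma$.
\end{proof}

\section{Auxiliary problem on the set of minimizers}\label{sec:aux}

We will compare the iterates with a minimizer that changes in time. It is selected by the following problem, in which $\lambda\in\rr^n$ is a fixed positive vector and $\exp$ and $\log$ act componentwise.

\begin{problem}\label{prob:aux}
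Given $\theta\in\rr^n$, minimize $\ii(x+\lambda\|\exp\theta)$ over $x\in\cp$.
\end{problem}

We call $(x,\zeta)$ a \emph{Kuhn-Tucker pair} for $\theta$ if $x\in\cp$ and, for all $k$,
\begin{equation}\label{eq:kt}
\theta_k-(C^\top\zeta)_k\leq\log(x_k+\lambda_k),\qquad\text{with equality if }x_k>0.
\end{equation}
The shift $\lambda$ keeps the multiplier $\zeta$ finite when $\cp$ lies in the boundary of $\cs$. We have to choose $\zeta$ as a Lipschitz function of $\theta$, with a constant independent of $\lambda$. The tool is the uniform boundedness of weighted least squares solutions~\cite{stewart,bt}. We give the argument of~\cite{bt} with the norms needed here.

\begin{lemma}\label{lem:wls}
Let $D$ be a diagonal matrix with positive diagonal. If $\zeta$ is in the range of $C$ and $CD(\theta-C^\top\zeta)=0$, then $\|\zeta\|\leq\|\theta\|_\infty/\sqrt\mu$.
\end{lemma}

\begin{proof}
Taking orthonormal coordinates in the range of $C$, we may assume that $C$ has full row rank. Let $L$ run over the sets of columns for which the submatrix $C_L$ is square and nonsingular, and let $\zeta^L$ solve $C_L^\top\zeta^L=\theta_L$. Cramer's rule and the Cauchy-Binet formula give
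\[
\zeta=\sum_L\frac{(\det C_L)^2\prod_{k\in L}D_{kk}}{\det(CDC^\top)}\,\zeta^L,
\]
which is a convex combination. Write $\zeta^L=Cx$ with $x$ supported on $L$. Then $x$ is basic and $\|\zeta^L\|^2=\theta^\top x\leq\|\theta\|_\infty\|\zeta^L\|/\sqrt\mu$.
\end{proof}

\begin{proposition}\label{prop:select}
Let $p^*\in\cp$, $\theta^{-1}=\log(p^*+\lambda)$ and $\zeta^{-1}=0$. For any $\theta^0,\dots,\theta^t\in\rr^n$ there are corresponding Kuhn-Tucker pairs $(x^s,\zeta^s)$ such that
\[
\|\zeta^s-\zeta^{s-1}\|\leq\|\theta^s-\theta^{s-1}\|_\infty/\sqrt\mu,\qquad s=0,\dots,t.
\]
\end{proposition}

\begin{proof}
For $\delta>0$ define
\[
\psi_k(w)=\begin{cases}e^w-\lambda_k,&w\geq\log\lambda_k,\\ \delta(w-\log\lambda_k),&w<\log\lambda_k.\end{cases}
\]
This function is continuous and its difference quotients are at least $\min\{\delta,\lambda_k\}$. If $\Psi_k$ is a primitive of $\psi_k$, then
\[
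\zeta\mapsto\sum_k\Psi_k\bigl(\theta_k-(C^\top\zeta)_k\bigr)+b^\top\zeta
\]
is strongly convex on the range of $C$, which contains $b$. Hence there is exactly one $\zeta(\theta)$ in this range for which the vector with components $x_k(\theta)=\psi_k(\theta_k-(C^\top\zeta(\theta))_k)$ satisfies $Cx(\theta)=b$. In particular $\zeta(\theta^{-1})=0$. For any $\theta$ and $\theta'$,
\[
x(\theta)-x(\theta')=D\bigl(\theta-\theta'-C^\top(\zeta(\theta)-\zeta(\theta'))\bigr),
\]
where $D_{kk}$ is a difference quotient of $\psi_k$, or $1$ if the two arguments coincide. Multiplying by $C$ and using Lemma~\ref{lem:wls}, we get $\|\zeta(\theta)-\zeta(\theta')\|\leq\|\theta-\theta'\|_\infty/\sqrt\mu$.

The vectors $\zeta(\theta^s)$ are thus bounded uniformly in $\delta$. Along some sequence $\delta\downarrow0$ they converge to vectors $\zeta^s$, which satisfy the required estimates. Since $\psi_k(w)\to(e^w-\lambda_k)^+$ locally uniformly, $x(\theta^s)$ converges to the vector $x^s$ with
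\[
x^s_k=\bigl(\exp(\theta^s_k-(C^\top\zeta^s)_k)-\lambda_k\bigr)^+.
\]
This vector is nonnegative, and satisfies $Cx^s=b$ and~\eqref{eq:kt}.
\end{proof}

\section{Algorithm}\label{sec:alg}

The alternating minimization algorithm of~\cite{fs} is the following.

\begin{algorithm}\label{alg}
Choose $h^0$ with positive components and iterate
\[
h^{t+1}_k=\frac{h^t_k}{\alpha_{N-k}}\sum_{j=1}^m\sum_{i=k}^N\frac{Y_{ij}U_{i-k,j}}{(T(h^t)U)_{ij}},
\]
omitting the terms with $Y_{ij}=0$. In the variables~\eqref{eq:norm} this reads $p^{t+1}_k=p^t_kG_k(p^t)$.
\end{algorithm}

Multiplying $p^0$ by a constant does not change $p^1$, so we take $p^0\in\cs$. We write
\[
\ell=\max_k\log\frac1{p^0_k},\qquad \Delta_t=\Delta(p^t),\qquad d_t=\min_{p^*\in\cp}\ii(p^*\|p^t).
\]
Always $\ell\geq\log2$, and $\ell=\log n$ for uniform $p^0$. The weights $w_{ak}=y_aB_{ak}$ satisfy, for every $p^*\in\cp$,
\begin{equation}\label{eq:w}
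\sum_aw_{ak}=g_k,\qquad \sum_kp^*_kw_{ak}=y_a,\qquad w_{ak}\leq\beta y_a.
\end{equation}

\noindent\emph{Properties of Algorithm~\ref{alg}}

The following facts are known~\cite{cover,ct,fs,zhao}. We recall the short arguments.
\begin{enumerate}
\item Every $p^t$ is positive and belongs to $\cs$.

\item The criterion decreases. By Jensen's inequality,
\begin{equation}\label{eq:gain}
\Delta_t-\Delta_{t+1}=\sum_ay_a\log\sum_k\frac{A_{ak}p^t_k}{(Ap^t)_a}G_k(p^t)\geq\ii(p^{t+1}\|p^t).
\end{equation}

\item Fix $p^*\in\cp$. Since $G_k(p^t)=\sum_aw_{ak}/(Bp^t)_a$, Jensen's inequality and~\eqref{eq:w} give
\begin{equation}\label{eq:gamma}
\Gamma_t:=\ii(p^*\|p^t)-\ii(p^*\|p^{t+1})=\sum_kp^*_k\log G_k(p^t)\geq\Delta_t.
\end{equation}
Consequently $d_t$ is nonincreasing and
\begin{equation}\label{eq:sums}
\sum_{s\geq0}\Gamma_s\leq\ell,\qquad \sum_{s\geq t}\Delta_s\leq d_t\leq\ell,\qquad \Delta_t\leq\frac\ell{t+1}.
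\end{equation}

\item A limit point $p^\infty$ of the iterates is a minimizer by~\eqref{eq:sums}, and~\eqref{eq:gamma} with $p^*=p^\infty$ gives $p^t\to p^\infty$. This is the main theorem of~\cite{fs}. Since $\ii(p^*\|p^t)\leq\ell$, every minimizer is supported on $J:=\{k:p^\infty_k>0\}\subset K$.
\end{enumerate}

We now compare the algorithm with its quadratic model. Let $\xi^t=Cp^t-b$ be the residual, so that $C^\top\xi^t=H(p^t-p^*)$, and define the remainder $\rho^t$ by
\begin{equation}\label{eq:model}
\log p^{t+1}_k=\log p^t_k-(1-g_k)-(C^\top\xi^t)_k+\rho^t_k.
\end{equation}
The next proposition bounds the remainder from above by the summable sequence $\Gamma_t$. It does not require $p^t$ to be close to $\cp$.

\begin{proposition}\label{prop:rem}
Fix $p^*\in\cp$ and $t\geq0$, and let $\gamma=\beta\Gamma_t$.
\begin{enumerate}
\item[(a)] One has $\rho^t_k\leq6\gamma$ for all $k$, and $\rho^t_k\geq0$ for $k\in K$.
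\item[(b)] If $\gamma\leq1/4$ and $k\in K$, then $G_k(p^t)\geq1/2$ and $\phi(G_k(p^t))\leq6\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the index $t$. With $r=Bp$ and $G_k=\sum_aw_{ak}/r_a$, put
\[
P_k=\sum_aw_{ak}r_a,\qquad X_k=G_k+P_k-2g_k=\sum_aw_{ak}\frac{(r_a-1)^2}{r_a},\qquad X=\sum_kp^*_kX_k.
\]
By~\eqref{eq:w}, $0\leq X_k\leq\beta X$ for all $k$. Since $(C^\top\xi)_k=P_k-g_k$,
\begin{equation}\label{eq:rho}
\rho_k=\log G_k+1+P_k-2g_k=X_k-\phi(G_k).
\end{equation}

First let $k\in K$. Then $G_kP_k\geq1$ by the Cauchy-Schwarz inequality. As $e^{P_k-1}>1/3$, we obtain
\begin{align*}
e^{\rho_k}-1-\frac{X_k}3
&=G_k\Bigl(e^{P_k-1}-\frac13\Bigr)-1-\frac{P_k-2}3\\
&\geq\frac1{P_k}\Bigl(e^{P_k-1}-P_k-\frac{(P_k-1)^2}3\Bigr)\geq0.
\end{align*}
The last step uses $e^x\geq1+x+x^2/2+x^3/6\geq1+x+x^2/3$ for $x\geq-1$. Thus $\rho_k\geq\log(1+X_k/3)\geq0$ on $K$.

We average this inequality with the weights $p^*_k$. By~\eqref{eq:rho}, \eqref{eq:w} and~\eqref{eq:phi}, we have $\sum_kp^*_k\rho_k=\Gamma+\sum_ay_ar_a-1\leq\Gamma$. The concave function $\log(1+x/3)$ lies above its chord on $[0,\beta X]$, so
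\[
\Gamma\geq\sum_kp^*_k\log(1+X_k/3)\geq\frac1\beta\log(1+\beta X/3).
\]
It follows that $X_k\leq\beta X\leq3(e^\gamma-1)$ for \emph{every} $k$.

If $\gamma\leq1$, this gives $\rho_k\leq X_k\leq6\gamma$. Suppose that $\gamma>1$. Then $G_k\leq X_k+2\leq3e^\gamma$. Moreover $x-2\leq2\phi(x)$ for all $x>0$, so $P_k-2g_k\leq2\beta\Delta\leq2\gamma$ by~\eqref{eq:w}, \eqref{eq:phi} and~\eqref{eq:gamma}. Now~\eqref{eq:rho} yields $\rho_k\leq3\gamma+1+\log3\leq6\gamma$. This proves (a).

Under the hypotheses of (b), $\phi(G_k)=X_k-\rho_k\leq6\gamma$. Jensen's inequality gives $\phi(P_k)\leq\beta\Delta\leq1/4<\phi(2)$. Hence $P_k<2$ and $G_k\geq1/P_k>1/2$.
\end{proof}

\section{Asymptotics}\label{sec:asym}

The main result is Theorem~\ref{thm:main}, and Proposition~\ref{prop:lower} shows that it is sharp. We begin with two lemmas. Put
\[
\Lambda_t=\log(1+\mu t)+12\beta\ell.
\]
The known rate $1/t$ comes from the bound~\eqref{eq:sums} on the sum of the $\Delta_s$. We gain a second factor $1/t$ by bounding the sum of the $d_s$.

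\begin{lemma}\label{lem:sum}
For all $t\geq1$ one has $\sum_{s<t}d_s\leq\Lambda_t^2/(2\mu)$.
\end{lemma}

\begin{proof}
Fix $t$ and $p^*\in\cp$. For $0\leq s\leq t$ let
\[
z^s=\sum_{i<s}\xi^i,\qquad \theta^s=\log p^0+\sum_{i<s}(\rho^i)^+,
\]
with positive parts taken componentwise. Summing~\eqref{eq:model} and using Proposition~\ref{prop:rem}(a), we get
\begin{equation}\label{eq:logp}
\log p^s_k\leq\theta^s_k-(C^\top z^s)_k,\qquad\text{with equality if }k\in K.
\end{equation}
Let $\eps=1/(1+\mu t)$ and $\lambda=\eps p^0$, and take the pairs $(x^s,\zeta^s)$ of Proposition~\ref{prop:select}. The components $\log(\eps+p^*_k/p^0_k)$ of $\theta^{-1}-\theta^0$ lie between $\log\eps$ and $\log(1+e^\ell)\leq2\ell$. Together with Proposition~\ref{prop:rem}(a) and~\eqref{eq:sums}, this gives
\begin{equation}\label{eq:zeta}
\sqrt\mu\,\|\zeta^0\|\leq\log(1+\mu t)+2\ell,\qquad \sqrt\mu\sum_{s<t}\|\zeta^{s+1}-\zeta^s\|\leq6\beta\ell.
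\end{equation}

Put $\omega^s=z^s-\zeta^s$. Since $x^s$ is supported on $K$, relations~\eqref{eq:kt} and~\eqref{eq:logp} imply
\[
(C^\top\omega^s)_k\leq\log\frac{x^s_k+\lambda_k}{p^s_k},\qquad\text{with equality if }x^s_k>0.
\]
We may multiply this inequality by $p^s_k-x^s_k$, because that factor is positive when $x^s_k=0$. As $\xi^s=C(p^s-x^s)$, summation over $k$ gives
\begin{align}
\langle\omega^s,\xi^s\rangle
&\leq\sum_kp^s_k\log\frac{x^s_k+\lambda_k}{p^s_k}-\sum_kx^s_k\log\frac{x^s_k+\lambda_k}{p^s_k}\nonumber\\
&\leq\eps-\ii(x^s\|p^s)\leq\eps-d_s,\label{eq:key}
\end{align}
where we used $\log x\leq x-1$ in the first sum. Define
\[
Q_s=2\sum_{i<s}d_i+\sum_{s\leq i<t}\bigl(2\eps+\|\xi^i\|^2\bigr),\qquad V_s=\bigl(\|\omega^s\|^2+Q_s\bigr)^{1/2}.
\]
For $s<t$, inequality~\eqref{eq:key} says that $\|\omega^s+\xi^s\|^2+Q_{s+1}\leq V_s^2$. Since $\omega^{s+1}=\omega^s+\xi^s-(\zeta^{s+1}-\zeta^s)$, the triangle inequality yields $V_{s+1}\leq V_s+\|\zeta^{s+1}-\zeta^s\|$. Therefore
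\[
\sqrt{Q_t}\leq V_t\leq\|\zeta^0\|+\sqrt{Q_0}+\sum_{s<t}\|\zeta^{s+1}-\zeta^s\|.
\]
By~\eqref{eq:growth} and~\eqref{eq:sums}, $\sum_i\|\xi^i\|^2\leq2\beta\ell$. Using $\mu\leq2$ and $\beta\ell\geq\log2$, we find $\mu Q_0\leq2+4\beta\ell\leq(4\beta\ell)^2$. With~\eqref{eq:zeta} we conclude that $\sqrt{\mu Q_t}\leq\Lambda_t$, which is the assertion.
\end{proof}

When the minimizer is not unique, the iterates can also move parallel to $\cp$. The second lemma controls this motion.

\begin{lemma}\label{lem:drift}
Let $\Phi^t_k=\sum_{s\geq t}\phi(G_k(p^s))$. Then
\[
\|p^t-p^\infty\|_1\leq\sigma(p^t)+\Bigl(\sum_{k\in J}p^t_k(\Phi^t_k)^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $k\in J$ the series $\Phi^t_k$ converges, by Proposition~\ref{prop:rem}(b) and~\eqref{eq:sums}. Decompose $p^\infty-p^t=u+v$ as in Lemma~\ref{lem:hoffman}, so that $\|v\|_1\leq\sigma(p^t)$. The vector $p^\infty-u$ is a minimizer, hence $u$ is supported on $J$. From $Cu=0$ we get $Au=0$ and $u_\centerdot=0$, and so $\sum_ku_k(G_k(p^s)-1)=0$ for all $s$. Since $\log x=x-1-\phi(x)$,
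\begin{equation}\label{eq:drift}
\sum_{k\in J}u_k\log\frac{p^\infty_k}{p^t_k}=-\sum_{k\in J}u_k\Phi^t_k\leq\sum_{k:u_k<0}|u_k|\Phi^t_k.
\end{equation}
Let $\bar p=(p^t+p^\infty)/2$ and $E=\sum_{k\in J}u_k^2/\bar p_k$. Recall that $u_k$ lies between $0$ and $p^\infty_k-p^t_k$. The inequality $|\log(x/x')|\geq2|x-x'|/(x+x')$ then shows that the left side of~\eqref{eq:drift} is at least $E$. If $u_k<0$, then $\bar p_k\leq p^t_k$. By the Cauchy-Schwarz inequality, the right side is therefore at most $(E\sum_{k\in J}p^t_k(\Phi^t_k)^2)^{1/2}$. One more application of that inequality gives $\|u\|_1^2\leq E\leq\sum_{k\in J}p^t_k(\Phi^t_k)^2$.
\end{proof}

We can now state the main result. In terms of impulse responses, the distance that appears in it is $\|p-p'\|_1=S^{-1}\sum_k\alpha_{N-k}|h_k-h'_k|$.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond:wp}. For every positive initial point and every $t\geq1$, the iterates of Algorithm~\ref{alg} satisfy
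\begin{align}
F(h^t)-\min F&\leq S\,\frac{\Lambda_t^2}{\mu t^2},\label{eq:main1}\\
\min_{p^*\in\cp}\|p^t-p^*\|_1&\leq\frac{2\Lambda_t}{\mu t},\label{eq:main2}\\
\|p^t-p^\infty\|_1&\leq\frac{2\Lambda_t}{\mu t}+6\Bigl(\frac{\beta\Lambda_t^2}{\mu t}\Bigr)^{3/2}.\label{eq:main3}
\end{align}
\end{theorem}

\begin{proof}
For $s<t$ we have $d_s\geq(t-s)\Delta_t$ and $d_s\geq d_t$, by~\eqref{eq:gain}--\eqref{eq:sums}. Lemma~\ref{lem:sum} therefore gives
\begin{equation}\label{eq:both}
\Delta_t\leq\frac{\Lambda_t^2}{\mu t^2},\qquad d_t\leq\frac{\Lambda_t^2}{2\mu t}.
\end{equation}
The first inequality is~\eqref{eq:main1}. Let $s\geq t$, so that $\Delta_s\leq\Delta_t$. In the bound~\eqref{eq:growth} on $\sigma(p^s)$, use~\eqref{eq:both} for the first term and $\Delta_t\leq\ell/t$ for the second. The result is
\begin{equation}\label{eq:sigma}
\sigma(p^s)\leq\frac{\sqrt2\,\Lambda_t+2\beta\ell}{\mu t}\leq\frac{2\Lambda_t}{\mu t},\qquad s\geq t.
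\end{equation}
By~\eqref{eq:dist} this proves~\eqref{eq:main2}.

To prove~\eqref{eq:main3}, put $\tau=\beta\Lambda_t^2/(\mu t)$. We may assume $\tau\leq1/2$, since otherwise $6\tau^{3/2}>2$. As $\Lambda_t>8$, $\beta\geq1$ and $\mu\leq2$, inequalities~\eqref{eq:both} and~\eqref{eq:sigma} give $\Delta_t\leq\tau^2/32$, and $\sigma(p^s)\leq\tau/4$ for $s\geq t$. Choose $p^*$ to attain the minimum in $d_t$. Then $\sum_{s\geq t}\beta\Gamma_s\leq\beta d_t\leq\tau/2\leq1/4$. Hence Proposition~\ref{prop:rem}(b) applies at every $s\geq t$, and
\begin{equation}\label{eq:tail}
\sum_{s\geq t}\max_{k\in J}\phi(G_k(p^s))\leq3\tau.
\end{equation}
A first use of Lemma~\ref{lem:drift} shows that $\|p^s-p^\infty\|_1\leq13\tau/4$ for all $s\geq t$, and so
\[
\sum_k(p^t_k-p^s_k)^+=\tfrac12\|p^t-p^s\|_1\leq\tfrac{13}4\tau.
\]
For $x\geq1/2$ one has $\phi(x)\leq2(x\log x-x+1)$, as is seen by comparing second derivatives. With~\eqref{eq:gain}, it follows that for $s\geq t$
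\[
\sum_{k\in J}p^s_k\phi(G_k(p^s))\leq2\,\ii(p^{s+1}\|p^s)\leq2(\Delta_s-\Delta_{s+1}).
\]
Writing $p^t_k\leq p^s_k+(p^t_k-p^s_k)^+$ and summing over $s\geq t$, we obtain
\[
\sum_{k\in J}p^t_k\Phi^t_k\leq2\Delta_t+\tfrac{13}4\tau\cdot3\tau\leq10\tau^2.
\]
By~\eqref{eq:tail}, $\sum_{k\in J}p^t_k(\Phi^t_k)^2\leq30\tau^3$. A second use of Lemma~\ref{lem:drift}, together with~\eqref{eq:sigma}, gives~\eqref{eq:main3}.
\end{proof}

\begin{remark}
Fix $U$ and $\eta>0$, and take $p^0$ uniform. By Lemma~\ref{lem:const},
\[
F(h^t)-\min F\leq S\,\frac{\bigl(\log(1+2t)+12\eta^{-1}\log(N+1)\bigr)^2}{\eta\mu_U\,t^2}
\]
for all $t\geq1$ and all $Y$ satisfying Condition~\ref{cond:wp} whose nonzero entries are at least $\eta S$. The other two bounds are uniform in the same sense. The bound $S\ell/(t+1)$ of~\cite{zhao} involves neither $\mu$ nor $\beta$, and remains the better one during an initial phase, roughly as long as $\mu t\leq\Lambda_t^2/\ell$.
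\end{remark}

In the example of~\cite{fs} the slowest rate of the iterates is $1/t$, so one may suspect that the logarithm in Theorem~\ref{thm:main} is due to the proof. With three coefficients a new effect appears. A small positive coefficient can first be driven far below its optimal value, after which it needs a long time to recover.

\begin{proposition}\label{prop:lower}
Let $N=2$, $m=1$ and $U=(1,2\kappa,\kappa^2)^\top$ with $\kappa\geq1$, and let $p^0$ be uniform. For every sufficiently large $t$ there is a positive output $Y$, with $S=1$, $\beta\leq5$ and $(82\kappa^2)^{-1}\leq\mu\leq\kappa^{-2}$, for which the minimizer is unique and
\[
F(h^t)-\min F\geq\frac{\log^2t}{400\,\mu t^2},\qquad \|p^t-p^\infty\|_1\geq\frac{\log t}{50\,\mu t}.
\]
\end{proposition}

\begin{proof}
Here $\alpha_0=1$, $\alpha_1=1+2\kappa$ and $\alpha_2=(1+\kappa)^2$. For positive outputs,
\[
A=\begin{pmatrix}1/\alpha_2&0&0\\2\kappa/\alpha_2&1/\alpha_1&0\\ \kappa^2/\alpha_2&2\kappa/\alpha_1&1\end{pmatrix},\qquad
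A^{-1}=\begin{pmatrix}\alpha_2&0&0\\-2\kappa\alpha_1&\alpha_1&0\\3\kappa^2&-2\kappa&1\end{pmatrix}.
\]
For small $\eps\geq0$ let $p^*=(1-\eps,0,\eps)^\top$ and $Y=y=Ap^*$. Then $p^*$ is the unique minimizer, $q=y$, and $K=\{0,1,2\}$. The matrix $M=H^{-1}=A^{-1}\operatorname{diag}(y)A^{-\top}$ and the constants $\beta$ and $\mu$ are continuous in $\eps$.

At $\eps=0$ we have $y=U/\alpha_2$. Direct computation gives $\beta\leq4$ and
\begin{align*}
M_{00}&=(1+\kappa)^2\leq4\kappa^2,&
M_{11}&=\frac{2\kappa(1+2\kappa)^3}{(1+\kappa)^2}\leq16\kappa^2,\\
M_{22}&=\frac{\kappa^2(9\kappa^2+8\kappa+1)}{(1+\kappa)^2}\leq9\kappa^2,&
M_{21}&=-M_{22}-3\kappa^2.
\end{align*}
The Cauchy-Schwarz inequality gives $x_k^2\leq M_{kk}\,x^\top Hx$. Hence $\|x\|_1\leq9\kappa\|Cx\|$ and $\mu\geq(81\kappa^2)^{-1}$. Testing the definition of $\mu$ on the first column of $A^{-1}$ gives $\mu\leq(\alpha_2+1)/\alpha_2^2<\kappa^{-2}$. The stated bounds on $\beta$ and $\mu$ thus hold for all small $\eps$.

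Now take $\eps=2\kappa^2\log t/t$ and run $t$ steps on the corresponding data. In what follows $t\to\infty$ with $\kappa$ fixed. By~\eqref{eq:main2}, $\|p^t-p^*\|_1=O(\log t/t)$. In particular $\log p^t_0=o(1)$ and $\log p^t_1\leq-(1-o(1))\log t$. By Proposition~\ref{prop:rem}(a), the accumulated remainders in~\eqref{eq:model} lie between $0$ and $6\beta\log3$, so
\[
M\log p^t=-\sum_{s<t}(p^s-p^*)+O(1).
\]
Since $p^s_2>0$, the last component of this identity yields
\[
M_{21}\log p^t_1+M_{22}\log p^t_2\leq\eps t+O(1)=2\kappa^2\log t+O(1).
\]
As $M_{21}=-M_{22}-3\kappa^2+o(1)$ is negative, we get
\[
M_{22}\log p^t_2\leq-\bigl(M_{22}+\kappa^2-o(1)\bigr)\log t.
\]
Thus $p^t_2\leq1/t$ for large $t$, and
\[
\|p^t-p^*\|_1\geq|p^t_2-\eps|\geq(2-o(1))\,\kappa^2\,\frac{\log t}t.
\]
Finally $\sigma(p^t)\to0$ by~\eqref{eq:sigma}, so~\eqref{eq:growth} gives
\[
\Delta_t\geq\frac{(p^t-p^*)^\top H(p^t-p^*)}{2+o(1)}\geq\frac{(p^t_2-\eps)^2}{(2+o(1))M_{22}}\geq\Bigl(\frac29-o(1)\Bigr)\kappa^2\,\frac{\log^2t}{t^2}.
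\]
Both assertions follow from $\kappa^2\geq1/(82\mu)$.
\end{proof}

Since $\kappa$ is arbitrary, the leading terms in Theorem~\ref{thm:main} are optimal both in $t$ and in $\mu$, up to absolute constants. We make no such claim for the terms containing $\beta$.

\begin{remark}
The output in Proposition~\ref{prop:lower} has to depend on $t$. For fixed data with a unique minimizer, \eqref{eq:dist} and~\eqref{eq:growth} give $d_t=O(\|p^t-p^*\|_1)=O(\sqrt{\Delta_t})$. Then $d_t-d_{t+1}\geq\Delta_t$ implies $d_t=O(1/t)$, and so $\Delta_{2t}\leq d_t/t=O(1/t^2)$. The proposition shows that the constant in such an asymptotic statement cannot be bounded in terms of $\mu$, $\beta$ and $\ell$, and is not even locally bounded as a function of $Y$.
\end{remark}

\section{Statistics}\label{sec:stat}

Suppose now that the $m$ pairs of columns of $U$ and $Y$ are the first terms of an i.i.d.\ sequence. The large sample results of~\cite{fs} concern the exact minimizer $\hat h^m$ of Problem~\ref{prob:main}. What one computes is the $t$-th iterate $h^{m,t}$ of Algorithm~\ref{alg}. The data change with $m$, so a rate for fixed data does not tell how large $t$ must be. Theorem~\ref{thm:main} does, and it needs no model linking outputs to inputs.

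\begin{proposition}\label{prop:stat}
Assume that $0<U_-\leq U_{ij}\leq U_+$ for constants $U_\pm$, and that $0<\mathbb{E}\,Y_{i1}<\infty$ for all $i$. Let $p^0$ be uniform. There is a deterministic constant $c$ such that, almost surely, for all sufficiently large $m$ the minimizer $\hat h^m$ is unique and
\[
\|h^{m,t}-\hat h^m\|_1\leq c\,\frac{\log(1+t)}t\qquad\text{for all }t\geq1.
\]
In particular, if $t_m/(\sqrt m\log m)\to\infty$, then $\sqrt m\,(h^{m,t_m}-\hat h^m)\to0$ almost surely.
\end{proposition}

\begin{proof}
By the strong law of large numbers there are constants $s_0,\eta_0>0$ such that, almost surely for large $m$, we have $0<S\leq ms_0$ and $Y_{i\centerdot}\geq\eta_0S$ for all $i$. Fix such an $m$. Put $\bar A=U_+/(mU_-)$ and $\nu=(N+1)(U_+/U_-)^2$. Since $mU_-\leq\alpha_k\leq(N+1)mU_+$,
\[
\bar A/\nu\leq A_{(i,j)k}\leq\bar A\qquad\text{for }k\leq i,
\]
while $A_{(i,j)k}=0$ for $k>i$. The terms with $i=0$ in $g_0\leq1$ give $p^*_0\geq Y_{0\centerdot}/S\geq\eta_0$. Hence $\eta_0\bar A/\nu\leq q_a\leq\bar A$ and $\beta\leq\nu/\eta_0$.

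Let $x\in\rr^{N+1}$. For each $i$ the weights $y_{(i,j)}$ sum to at least $\eta_0$. Hence some $j$ with $Y_{ij}>0$ satisfies $|(Ax)_{(i,j)}|\leq\bar A\|Cx\|/\sqrt{\eta_0}$, and so
\[
|x_i|\leq\nu\Bigl(\|Cx\|/\sqrt{\eta_0}+\sum_{k<i}|x_k|\Bigr).
\]
By induction $\|x\|_1\leq(1+\nu)^{N+1}\|Cx\|/\sqrt{\eta_0}$. Thus $C$ is injective, the minimizer is unique, and $\mu\geq\eta_0(1+\nu)^{-2N-2}$. The first assertion now follows from~\eqref{eq:main2}, because $\ell=\log(N+1)$ and $S/\alpha_k\leq s_0/U_-$. The second follows from the first, since $\log(1+t)/t$ is decreasing.
\end{proof}

Any limit law of $\hat h^m$ at scale $\sqrt m$ is therefore shared by $h^{m,t_m}$, whether the limiting impulse response is an interior or a boundary point. A distance bound of order $1/\sqrt t$ gives this conclusion only when $t_m/m\to\infty$. The condition on $t_m$ in Proposition~\ref{prop:stat} is optimal up to the logarithm. Indeed, take $m$ identical copies of the example in~\cite{fs} with rate $1/t$. The iterates do not depend on $m$, and the conclusion holds only if $t_m/\sqrt m\to\infty$.

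\end{document}
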